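# Whom to follow under quotas and a budget: A (1 − 1/e − ε)-approximation with linearly many reward queries

Claude

*Autonomous unpublished manuscript*

**Keywords:** Followee selection; Submodularity; Matroid; Knapsack; Query complexity

**Abstract.** A user of an online social network (OSN) can follow only a limited number of accounts, and some accounts take more attention than others. Choosing followees then means maximizing a non-decreasing submodular reward under a matroid constraint and one knapsack constraint at the same time. The best previous algorithm we know that attains the ratio $1-1/e-\varepsilon$ for this problem needs $n^{\mathrm{poly}(1/\varepsilon)}$ reward queries on $n$ users. We attain the same ratio, in expectation, with $2^{\mathrm{poly}(1/\varepsilon)}n$ reward queries and without violating either constraint. Neither the constant $1-1/e$ nor the linear dependence on $n$ can be improved. The main routine never reads the budget, so it can also serve all budgets at once, at the price of a logarithmic factor. The dependence on $\varepsilon$ is large, and the results are theoretical.

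## 1. Introduction

Microblog users learn about events through the accounts they follow. A good set of followees reports many information cascades with little delay. Since different accounts often report the same cascade, the reward of a set has diminishing returns. On a large OSN, the number of reward evaluations is a main obstacle to finding a good set.

Zhao, Lui, Towsley and Guan [1] proposed a randomized greedy algorithm (RG) for selecting $B$ followees among $n$ users. In each of $B$ rounds it takes the best user from a uniform sample $X$. Their main theorem gives the expected ratio $1-e^{-\lambda}$ for some $\lambda\ge |X|/n$. To certify a ratio near $1-1/e$, this bound needs order $Bn$ queries. It also treats all users as equally costly, and they left unequal costs as an open problem.

In practice, costs come together with quotas. A platform caps the number of followees, and a reader may add caps for each topic. Such quotas form a matroid, while reading time is a knapsack constraint. Can the optimal ratio be reached under both constraints with a constant number of queries per user?

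There are two difficulties. First, a few valuable users may consume almost the whole budget. The standard remedy is to enumerate them, which costs a large power of $n$. Second, the budget left for the other users is unknown and can be arbitrarily small, and searching for its scale costs a factor that grows with $n$.

We overcome both. For every non-decreasing submodular reward, every matroid and one budget, we find a feasible set $S$ with

$$\mathbb E[F(S)]\ge(1-1/e-\varepsilon)F(OPT)$$

using $2^{\mathrm{poly}(1/\varepsilon)}n$ reward queries (Theorem 2). For the first difficulty, we replace each valuable user by a sequence of substitutes that cost no more, chosen so that a random substitute rarely conflicts with any given user. For the second, we locate a cost-to-reward threshold by sampling in small batches.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 outlines the framework and Section 5 analyses it. Section 6 gives consequences, and Section 7 concludes.

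## 2. Related work

For a cardinality constraint, Mirzasoleiman et al. [2] showed that sampled greedy attains $1-1/e-\varepsilon$ with $O(n\log(1/\varepsilon))$ queries, which already supersedes the bound of [1]. Even in that case, no constant above $1-1/e$ is attainable with polynomially many queries [3], and any constant ratio needs $\Omega(n)$ queries in the worst case [4].

For a knapsack alone, Ene and Nguyen [5] attain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ queries, and Jiang et al. [6] attain $1-1/e$ with $O(n^2)$. For a matroid alone, continuous greedy attains $1-1/e$ [7]. Buchbinder and Feldman [8] and Terao [9] attain $1-1/e-\varepsilon$ with nearly linearly many queries, the latter with polynomial dependence on $1/\varepsilon$. A linear bound is known for partition matroids [10].

The closest work is that of Chekuri, Vondrák and Zenklusen [11]. They attain $1-1/e-\varepsilon$ for a matroid and any fixed number of knapsacks, by an enumeration of size $n^{\mathrm{poly}(1/\varepsilon)}$. For a matroid and one knapsack, the nearly linear algorithm of Badanidiyuru and Vondrák [12] has ratio $1/4-\varepsilon$. A recent preprint [13, Theorem 7.1] states the ratio $1-1/e-\varepsilon$ in time $n^2\,2^{O((k^2/\varepsilon)\log(k/\varepsilon))}$, where $k$ is the solution size. Our bound is linear in $n$ for every solution size.

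We use several known ideas:

- Guessing a marginal value and taking the cheapest item that reaches it follows [5,12]; see also [13].
- Splitting a greedy step into a few blocks, each with a single coin, is from [8].
- Keeping a cheapest basis for each weight class and enumerating its large members is from work on linear rewards [14].
- Sampling and then filtering appears in [15].
- Our estimate of the optimum adapts the threshold rule of [4,16].

The new ingredients are the linear-query threshold search of Section 5.1, the substitute sequences of Section 5.3, and their use in one rounding procedure.

## 3. Problem definition

### 3.1. Terminology and notations

Let $V$ be a set of $n$ users. The reward $F:2^V\to\mathbb R_{\ge0}$ is non-decreasing and submodular, with $F(\emptyset)=0$. We write $F(A\mid S)=F(A\cup S)-F(S)$. A *query* returns $F(S)$ for any chosen $S\subseteq V$, feasible or not. Each user has a known cost $c(u)>0$. Costs and weights extend to sets by summation.

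A matroid on $V$ is given by an independence test, and $\mathrm{sp}(A)$ denotes the span of $A$. For an independent set $H$, call $A$ *$H$-compatible* if $A\cap H=\emptyset$ and $A\cup H$ is independent. These sets form the contracted matroid. Independence tests are not counted as queries. Statements about running time assume rational data.

### 3.2. Followee selection with quotas and costs

**Definition 1.** Given a budget $B$, a set $S$ is *feasible* if it is independent and $c(S)\le B$. The task is to find a feasible set of maximum reward. We denote an optimal set by $OPT$.

The problem of [1] is the case of unit costs with all sets independent.

### 3.3. Submodularity and matroid tools

We use four known facts.

**(F1)** [17] If $G$ is submodular and $A(p)$ keeps each member of $A$ independently with probability $p$, then $\mathbb E\,G(A(p))\ge(1-p)G(\emptyset)+pG(A)$.

**(F2)** Let $x$ lie in a matroid polytope and let $w,c\ge0$. One can find in polynomial time an independent set $A$ in the support of $x$ with $c(A)\le c\cdot x$ and $w(A)\ge w\cdot x-\max_u w(u)$. To see this, as in [18], maximize $w\cdot y$ over this support subject to $c\cdot y\le c\cdot x$. An optimal vertex lies on an edge of the matroid polytope. The endpoints of the edge differ by one insertion, deletion or swap, and we take the cheaper one.

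**(F3)** [11] A point $y$ of a matroid polytope can be rounded in polynomial time, without queries, to a random independent set $I$ with $P(u\in I)=y_u$ and non-positive pairwise covariances. For every submodular $G$, $\mathbb E\,G(I)$ is at least the expectation under independent sampling with marginals $y$.

**(F4)** [19] For two bases $J,J'$ of a matroid there is a bijection $e:J'\to J$, fixing $J\cap J'$, such that $J-e(r)+r$ is a basis for every $r\in J'$.

**Lemma 1.**

(a) *Suppose the weights on $Z$ belong to a geometric progression of ratio $\beta>1$, and the users of each weight form an independent set. Then a heaviest independent subset of $Z$ has weight at least $(1-1/\beta)w(Z)$.*

(b) *Let $J$ be independent, and let $u\in\mathrm{sp}(D_u)$ for each $u$ in some $J_0\subseteq J$. Then each $u\in J_0$ can be replaced by a member of $D_u$ so that the result is an independent set of $|J|$ distinct users.*

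**Proof.** (a) The greedy basis has weight $\int_0^\infty \mathrm{rank}\{z\in Z:w(z)\ge x\}\,dx$. On $(v/\beta,v]$ the integrand is at least the number of users of weight $v$.

(b) Replace one user at a time. Since $u\notin\mathrm{sp}(J-u)$, some member of $D_u$ lies outside $\mathrm{sp}(J-u)$. □

## 4. Motivation for a randomized framework

Fix $\delta\le1/10$ with $1/\delta$ an integer, and put

$$\beta=1+\delta,\quad \tau=\delta^4,\quad h=\frac1\tau,\quad K=\frac4{\delta^2},\quad K'=\frac{40K}{\tau\delta},\quad \ell=\frac{2K'}{\tau\delta},\quad T=\frac{4\ell h^2}{\delta}.$$

All of these are bounded by polynomials in $1/\delta$.

Suppose for now that $F\le1$, and let $O$ be an independent set with which we wish to compete. Order $O$ greedily by marginal reward. Let $H$ consist of its first $\min\{h,|O|\}$ users, called *heavy*, and let $L=O\setminus H$ be the *light* users. The greedy marginals are non-increasing and sum to at most 1, so

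$$F(o\mid H)\le\tau\qquad(o\in L).\tag{1}$$

The framework has two steps.

**Step 1.** *In each of $T$ rounds, choose one substitute for each heavy user and one set standing in for $L$.*

**Step 2.** *Keep one random substitute for each heavy user, and round the average of the $T$ light sets.*

Since $O$ is unknown, every round offers a menu whose size is bounded in terms of $\delta$, and we try all choices.

For Step 2 to respect the cost of $O$, a light set must be cheap both in total and user by user. We measure this by

$$\kappa(A)=\max\Big\{c(A),\ \delta^{-3}\max_{u\in A}c(u)\Big\},\qquad\kappa(\emptyset)=0.$$

## 5. Analysing the framework in the worst case

In Sections 5.1–5.3, $\varphi:2^V\to[0,1]$ is non-decreasing and submodular, with $\varphi(\emptyset)=0$. It will be the marginal reward in one round.

### 5.1. Building a pool by sampling

A *collection* $Z$ is a set of users, each with a weight $w(u)$ and one of $\ell$ colours. Its colour classes are $Z_1,\dots,Z_\ell$.

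The *gain* $g(u\mid Z)$ is the largest number $\tau\beta^{-i}$, with $i\ge0$ an integer, that lies between $\delta/n$ and $\max_j\varphi(u\mid Z_j)$, endpoints included. If there is none, the gain is 0. A user $u$ is *blocked* if

$$u\in\mathrm{sp}\{z\in Z:w(z)\ge g(u\mid Z)\}.$$

Its *score* $s(u)$ is 0 if it is blocked, and its gain otherwise. It is *eligible at price* $\pi$ if $s(u)>0$ and $c(u)\le\pi s(u)$.

To *offer* $u$ at price $\pi$ means to insert it if it is eligible, with weight $s(u)$ and a colour attaining the maximum above. A *scan* starts from an empty collection and offers all users, in non-decreasing order of cost, at a fixed price.

Scores never increase as a collection grows, and an inserted user has score 0 afterwards. Users of equal weight form an independent set, so Lemma 1(a) applies to every subset of a collection, with $1-1/\beta\ge\delta/2$. Moreover,

$$\sum_j\varphi(A\cap Z_j)\ge w(A)\quad(A\subseteq Z),\qquad \sum_j\varphi(Z_j)\le\frac{2w(Z)}\tau.\tag{2}$$

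The first inequality is submodularity. The second holds because an insertion with marginal $\mu\le1$ has weight at least $\min\{\tau,\mu\}/\beta\ge\tau\mu/2$.

A scan at too high a price fills all the colours, while one at too low a price misses useful users. Algorithm 1 finds a suitable price. Put $m=\lceil\log_2(n/\delta)\rceil$ and $a=\delta/((K+1)m^2)$.

**Algorithm 1. Pool construction**

1. Scan at price $\infty$, calling the collection $Y$, and stop as soon as $w(Y)\ge K$. If this never happens, return $U=Y$. Otherwise let $c^*$ be the cost of the last inserted user, and let $W_0$ be the current $Y$.

2. Set $\pi=2c^*$. While $\pi<2^mc^*$, draw a batch of $\lceil n/m\rceil$ users uniformly with replacement and offer them to $Y$ at price $\pi$. If the batch inserts weight less than $1/m$, call it *quiet* and double $\pi$. As soon as this phase has inserted weight at least $K$, leave it without changing $\pi$, and let $W_0$ be the users it inserted.

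3. Let $C$ be the set of users eligible at price $\pi/2$ with score at least $a$. If $|C|>4/a$, return $U=\emptyset$. While some user of $C$ is eligible at price $\pi/2$, insert into $Y$ one with the least ratio $c(u)/s(u)$. As soon as this phase has inserted weight at least $K$, leave it, let $W_0$ be the users it inserted, and reset $\pi$ to the last ratio.

4. For $i=1,\dots,\lceil\log_\beta8\rceil$, run a new scan $Z$ at price $\pi'=\pi\beta^{-i}$. If $w(Z)$ reaches $K'$, abandon the scan and set $W_0=Z$. Otherwise return $U=Z\cup W$, where $W$ is a heaviest independent subset of $W_0$. If every scan is abandoned, return $U=\emptyset$.

In the returned *pool* $U$, the sets $Z$ and $W$ use separate colours. A user in both keeps the larger weight and the corresponding colour. Thus $U$ has at most $2\ell$ colours, weights at most $\tau$, and total weight at most $3K'$. It satisfies the first inequality of (2).

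**Lemma 2.** *Algorithm 1 evaluates $\varphi$ at most $\mathrm{poly}(1/\delta)\,n$ times. With probability at least $1-\delta$ the following holds. Whenever $H$ is independent, $|H|\le h$, $L$ is $H$-compatible, and $\varphi(o\mid H)\le\tau$ for all $o\in L$, there is an $H$-compatible $A^*\subseteq U$ with*

$$\kappa(A^*)\le\beta c(L),\qquad w(A^*)\ge\varphi(L\mid H)-6\delta.$$

**Proof.** A score costs at most $2\ell$ evaluations. Phase 2 has at most $m-1$ quiet batches and at most $(K+1)m$ batches in all, so it computes at most $(K+1)(n+m)$ scores. Phase 3 computes $n+O(a^{-2})$ scores, and $m^4=O(n/\delta)$. The scans compute $O(n/\delta)$ scores. This proves the count.

If Phase 1 returns, only the last part of the proof is needed. Assume in the next two parts that it does not.

*The price found by sampling.* After Phase 1, no user is eligible at price $c^*$. Indeed, users cheaper than $c^*$ have been offered and have score 0, and all scores are below 1.

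Consider one batch, conditioned on the past. Let $Q$ be the sum of $\min\{s(u),a\}$ over the users currently eligible at its price. This quantity never increases. For one draw, let $\xi$ be the inserted weight truncated at $a$. Its conditional mean is $Q/n$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\,e^{-\xi/a}\le e^{-2/(na)}$ whenever $Q>4$. Multiplying over the draws gives

$$\mathbb E\big[e^{-\sum\xi/a}\,\mathbf 1\{\text{the batch is completed with }Q>4\}\big]\le e^{-2/(ma)}.$$

A quiet batch has $\sum\xi<1/m$. So the probability that the batch is quiet and ends with $Q>4$ is at most $e^{-1/(ma)}\le ma$. By a union bound, with probability at least $1-\delta$ no batch does this. Assume so from now on.

After Phase 2, $\pi/2$ is either $c^*$ or the price of a quiet batch. Hence $|C|\le4/a$, and the users outside $C$ that are eligible at price $\pi/2$ have total score at most 4.

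The least ratio in Phase 3 never decreases, and resetting $\pi$ only lowers $\pi$. So after Phase 3 no user of $C$ is eligible at price $\pi/2$, and

$$w(Y)\le4K,\qquad \sum_{u\text{ eligible for }Y\text{ at }\pi/2}s(u)\le4.\tag{3}$$

At this point $w(W_0)\ge K$, and $c(u)\le\pi w(u)$ on $W_0$. If $W_0$ still comes from Phase 1, the latter follows from $\pi=2^mc^*\ge c^*n/\delta$ and $w(u)\ge\delta/n$.

*Some scan is completed.* Let $Z$ be the collection at any moment of a scan at price $\pi'\le\pi/8$. Choose an independent $J\subseteq Z$ with $w(J)\ge\delta w(Z)/2$. In this part, $w(u)$ is the weight of $u$ in $Z$.

For $u\in J$ of colour $j$, let $P_u$ be the earlier members of $J$ of that colour, and put

$$d_u=\varphi(u\mid P_u)-\varphi(u\mid P_u\cup Y_j)\ge0.$$

Then $\varphi(u\mid Y_j)\ge w(u)-d_u$. Telescoping within each colour, and using (2) and (3), gives $\sum_ud_u\le\sum_j\varphi(Y_j)\le8K/\tau$. So the users with $d_u>w(u)/2$ weigh at most $16K/\tau$ in total.

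Every other $u\in J$ has either $w(u)<4\delta/n$ or $g(u\mid Y)\ge w(u)/4$. In the second case $c(u)\le\pi'w(u)\le(\pi/2)g(u\mid Y)$. Thus, with respect to $Y$, the user is blocked or eligible at price $\pi/2$. The gains of the blocked users sum to at most $w(Y)$ by Lemma 1(b), and those of the eligible users sum to at most 4. Therefore

$$w(J)\le16K/\tau+4\delta+4(4K+4)\le17K/\tau,$$

and $w(Z)\le34K/(\tau\delta)<K'$.

Hence Phase 4 completes a scan $Z$ at some price $\pi'$. The accompanying set $W$ satisfies, in its own weights,

$$w(W)\ge\delta K/2=2/\delta,\qquad c(u)\le\beta\pi'w(u)\quad(u\in W).\tag{4}$$

*The pool contains a good set.* If Phase 1 returned, put $Z=Y$ and $\pi'=\infty$. Write $b=c(L)$, and let $g_o$ be the gain of $o\in L$ when it was offered in the completed scan.

By (2), some colour $j$ has $\varphi(Z_j)\le2K'/(\tau\ell)=\delta$. Since $\varphi(o\mid H\cup Z_j)\le\tau$, we have $g_o\ge\varphi(o\mid H\cup Z_j)/\beta-\delta/n$. Summing,

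$$\sum_{o\in L}g_o\ge\varphi(L\mid H\cup Z_j)/\beta-\delta\ge\varphi(L\mid H)-3\delta.$$

Discard the users with $g_o=0$ or $c(o)>\delta^3b$. There are at most $\delta^{-3}$ of the latter, so the loss is at most $\delta$. Split the rest into $L_1$, where $c(o)\le\pi'g_o$, and its complement $L_2$.

Every $o\in L_1$ was inserted or blocked. Because the scan is ordered by cost, $o$ lies in the span of $\{z\in Z:w(z)\ge g_o,\ c(z)\le c(o)\}$. Lemma 1(b), applied to $H\cup L_1$, replaces $L_1$ by an $H$-compatible $A_1\subseteq Z$. In it, the replacement of each $o$ has weight at least $g_o$ and cost at most $c(o)$.

Let $y=\min\{1,\sum_{o\in L_2}g_o\}$. If $y<\delta$, which includes the case $\pi'=\infty$, take $A^*=A_1$.

Otherwise $b\ge c(L_2)\ge\pi'y\ge\pi'\delta$. By (4), each user of $W$ then costs at most $\beta\pi'\tau\le\beta\delta^3b$. Deleting at most $h$ users of $W$ leaves an $H$-compatible set $W'$. In the weights of $W$, it has $w(W')\ge2/\delta-h\tau\ge1/\delta$. With $\alpha=y/w(W')\le\delta$, the point

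$$(1-\alpha)\mathbf 1_{A_1}+\alpha\mathbf 1_{W'}$$

lies in the polytope of the contracted matroid. Its cost is at most $c(L_1)+\beta\pi'y\le\beta b$. Its weight is at least $(1-\delta)w(A_1)+y\ge\varphi(L\mid H)-5\delta$. Now (F2) gives $A^*$, with a further loss of at most $\tau\le\delta$. □

### 5.2. Choosing light users without knowing the heavy users

The set $A^*$ depends on $H$, which we do not know. A short menu suffices for all $H$.

**Lemma 3.** *From a pool $U$ one can compute, without queries, a family $\mathcal A$ of at most $2^{\mathrm{poly}(1/\delta)}$ independent subsets of $U$, including $\emptyset$, with the following property. For every independent $H$ with $|H|\le h$ and every $H$-compatible $A^*\subseteq U$, some $H$-compatible $A\in\mathcal A$ has*

$$\kappa(A)\le\kappa(A^*),\qquad w(A)\ge\min\{1,w(A^*)\}-4\delta.$$

**Proof.** Call $u\in U$ *large* if $w(u)>\delta\tau$, and *small* otherwise. There are at most $3K'/(\delta\tau)$ large users. Enumerate the independent sets $D$ of large users and the values $v\in\{0,\delta,\dots,1\}$.

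For each $\gamma\in\{0\}\cup\{c(u):u\in U\}$, consider the polytope of $D$-compatible sets of small users costing at most $\gamma$ each. If it has a point of weight at least $v$, find a cheapest such point and round it by (F2). Among the resulting sets, if any, keep a set $S$ that minimizes $\kappa(D\cup S)$.

Cut $S$ into at most $3K'/(\delta\tau)+1$ pieces, each of weight at most $2\delta\tau$. Put into $\mathcal A$ the union of $D$ with every subfamily of the pieces. Also include $\emptyset$. The size bound follows.

Given $A^*$, let $D$ be its large part, and let $v$ be $\min\{1,w(A^*\setminus D)\}$ rounded down to a multiple of $\delta$. Take $\gamma$ to be the largest cost in $A^*\setminus D$, or 0 if this set is empty. This choice shows that $S$ exists and that $\kappa(D\cup S)\le\kappa(A^*)$. Also $w(S)\ge v-\delta\tau$.

Both $H\cup D$ and $D\cup S$ are independent. So $H\cup D$ can be augmented by all but at most $h$ users of $S$. Drop the pieces that contain those users. The result is $H$-compatible, and the weight lost is at most $2h\delta\tau=2\delta$. □

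### 5.3. Choosing substitutes for the heavy users

Substitutes taken from different rounds may be dependent, or may conflict with the light sets. We control this by imitating the position of a heavy user in the matroid.

Suppose $r_1,\dots,r_{t-1}$, with $t\le T$, have been chosen for one heavy user. Two users have the same *type* if they lie in the spans of exactly the same subsets of $\{r_1,\dots,r_{t-1}\}$. For each type and each multiple $v\in[0,1]$ of $\delta\tau$, choose as a *candidate* a cheapest user of that type with $\varphi(u)\ge v$, if one exists.

A sequence $r_1,\dots,r_T$ *tracks* $o$ if every $r_t$ has the same type as $o$ with respect to its predecessors.

**Lemma 4.**

(a) *There are at most $2^{T^2}(1+1/(\delta\tau))$ candidates. For every user $o$, some candidate $r$ of the same type has $c(r)\le c(o)$ and $\varphi(r)\ge\varphi(o)-\delta\tau$.*

(b) *Suppose $r_1,\dots,r_T$ tracks $o$, the set $J$ is independent, and $o\notin\mathrm{sp}(J)$. Then there are pairwise disjoint $E_1,\dots,E_T\subseteq J$, each of size at most one, with $r_t\notin\mathrm{sp}(J\setminus E_t)$.*

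**Proof.** (a) The type of $u$ is determined by the intersection of those spans that contain $u$. There are at most $2^{T-1}$ spans, each of rank at most $T-1$. Every strict decrease of an intersection of flats lowers its rank. So, unless no span contains $u$, the intersection is already attained by at most $T$ spans. This gives at most $2^{T^2}$ types. For the second claim, round $\varphi(o)$ down to obtain $v$.

(b) Put $E_t=\emptyset$ when $r_t\notin\mathrm{sp}(J)$, and consider the remaining terms. If one of them were spanned by the earlier remaining terms, then $o$ would be spanned by those terms too, and hence by $J$. So the remaining terms are distinct and independent. Extend them to a basis of $\mathrm{sp}(J)$, apply (F4), and put $E_t=\{e(r_t)\}$. □

Thus, when a uniformly random substitute takes the place of $o$, each given member of $J$ is evicted with probability at most $1/T$.

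### 5.4. The randomized greedy algorithm

Algorithm 2 takes a reward scale $\Gamma>0$ but no budget. It uses $f=\min\{F/\Gamma,1\}$, which is non-decreasing and submodular.

Its state is a list of sets called *blocks*. Let $\Xi_t$ be the random union obtained by including each block of the first $t$ rounds independently with probability $1/T$. Put $\Phi_t=\mathbb E f(\Xi_t)$, where the expectation is over these coins only.

**Algorithm 2. Randomized greedy with substitutes**

For each $k\in\{0,\dots,h\}$, start with no blocks and explore all branches of the following process, using fresh randomness at each node.

1. For $t=1,\dots,T$:
   - Let $\varphi(A)=\mathbb E f(A\mid\Xi_{t-1})$, computed exactly by enumerating the coins.
   - For each $i\le k$, branch over the candidates $r_{t,i}$ defined by $r_{1,i},\dots,r_{t-1,i}$. Add the block $\{r_{t,i}\}$.
   - Run Algorithm 1 and branch over $A_t\in\mathcal A$. Add the colour classes of $A_t$ as blocks.

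2. Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,T\}$, and let $R=\{r_{t_i,i}:i\le k\}$. If $R$ is dependent, end this branch.

3. Order each block of $A_t$, and let $p_t(u)$ be the marginal of $u$ under $f$, given its predecessors in that block. Let $A'_t$ be an $R$-compatible subset of $A_t$ of maximum $p_t$-weight.

4. Round $y=\frac{1-2\delta}{T}\sum_t\mathbf 1_{A'_t}$ by (F3) in the matroid contracted by $R$, obtaining $I$. Add $R\cup I$ to the list $\mathcal L$.

Return $\mathcal L$, with $\emptyset$ added.

**Theorem 1** (*Solution quality without knowledge of the budget*). *Algorithm 2 makes at most $2^{\mathrm{poly}(1/\delta)}n$ queries and returns at most $2^{\mathrm{poly}(1/\delta)}$ independent sets. For every independent set $O$,*

$$\mathbb E\max\{f(S):S\in\mathcal L,\ c(S)\le c(O)\}\ge(1-1/e)f(O)-20\delta.$$

**Proof.** There are at most $(h+2\ell)T$ blocks, so one evaluation of $\varphi$ costs $2^{\mathrm{poly}(1/\delta)}$ queries. By Lemmas 3 and 4(a), the tree has $2^{\mathrm{poly}(1/\delta)}$ nodes. Each node needs $\mathrm{poly}(1/\delta)n$ evaluations of $\varphi$, and each leaf needs $O(Tn)$ further queries. This proves the counts.

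Split $O$ into $H=\{o_1,\dots,o_k\}$ and $L$ as in Section 4, using $f$, and put $b=c(L)$. We follow one branch for this $k$.

*Growth.* In round $t$, choose $r_{t,i}$ for $o_i$ as in Lemma 4(a). By (1) and submodularity, $\varphi(o\mid H)\le\tau$ on $L$. If the event of Lemma 2 occurs, choose $A_t$ by Lemmas 2 and 3. Otherwise choose $A_t=\emptyset$.

On this branch the following always hold:

- The $i$th sequence tracks $o_i$, and each of its terms costs at most $c(o_i)$.
- Each $A_t$ is $H$-compatible and has $\kappa(A_t)\le\beta b$.

Given the past, with probability at least $1-\delta$ the $\varphi$-values of the new blocks sum to at least

$$\sum_i\varphi(o_i)-\delta+\varphi(L\mid H)-10\delta\ \ge\ \varphi(O)-11\delta.$$

Here we used (2) for the blocks of $A_t$. A given new block is the only new block included with probability at least $\frac1T(1-\frac1T)^{h+2\ell}\ge(1-\delta)/T$. Since $f(O)-\Phi_{t-1}\le\varphi(O)\le1$, we obtain

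$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\ge\frac{f(O)-\Phi_{t-1}-13\delta}{T}.$$

Starting from $\Phi_0=0$ and using $(1-1/T)^T\le1/e$,

$$\mathbb E\,\Phi_T\ge(1-1/e)f(O)-13\delta.\tag{5}$$

Now condition on all blocks of the branch.

*Rounding the substitutes.* For any set $X$, the $T$ independent coins of the $i$th sequence add at most $\frac1T\sum_tf(r_{t,i}\mid X)$ to $f(X)$ in expectation. One uniformly chosen term adds exactly this amount. Apply this to each $i$ in turn. It shows that $R$, together with the randomly included light blocks, has expected reward at least $\Phi_T$.

*Removing conflicts.* Fix $t$ and start from the independent set $H\cup A_t$. For $i=1,\dots,k$, remove $o_i$ and insert $r_{t_i,i}$, evicting the set $E_{t_i}$ given by Lemma 4(b). Declare failure and stop if an earlier substitute or a later $o_j$ is evicted.

The index $t_i$ is independent of the earlier steps. So each user present is evicted in step $i$ with conditional probability at most $1/T$, and failure has probability at most $h^2/T$.

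Without failure, $R$ is independent and the surviving part of $A_t$ is $R$-compatible. In particular, $R$ is dependent with probability at most $h^2/T\le\delta$. In that case put $A'_t=I=\emptyset$ for the analysis. Each $u\in A_t$ is lost, through eviction or failure, with probability at most $2h^2/T$. Also $p_t(A_t)\le2\ell$, because each block has reward at most 1. By the optimality of $A'_t$,

$$\mathbb E\,p_t(A_t\setminus A'_t)\le4\ell h^2/T=\delta.\tag{6}$$

Deleting a subset $D$ from one block of $A_t$ lowers the reward of the union of that block with any set $X$ by at most $p_t(D)$. To see this, add the users of the block to $X$ in order. A deleted user had marginal at most $p_t(u)$, and the marginals of the others do not decrease. Each block is present with probability $1/T$, so by (6) all deletions together lose at most $\delta$ in expectation.

*Rounding the light users.* Fix $R$. By (F1), giving each user of a block its own coin does not lower the expected reward. A user lying in $q$ of the sets $A'_t$ is then present with probability at most $q/T$, independently of the other users. Raising this probability to $q/T$ loses nothing. Scaling by $1-2\delta$ loses at most $2\delta$, again by (F1). Hence (F3) gives, after averaging over $R$,

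$$\mathbb E f(R\cup I)\ge\Phi_T-3\delta.$$

*Cost.* We have $c(R)\le c(H)$. If $b=0$, then $I$ is empty. Otherwise, given $R$,

$$\mathbb E\,c(I)\le(1-2\delta)\beta b\le(1-\delta)b,\qquad \mathrm{Var}\,c(I)\le\sum_uc(u)^2y_u\le2\delta^3b^2.$$

By Chebyshev's inequality, $P(c(I)>b)\le2\delta$. So, except with probability $3\delta$, the set $R\cup I$ is listed and costs at most $c(O)$. As $f\le1$, the exceptional event loses at most $3\delta$. Together with (5), the total loss is at most $19\delta$. □

### 5.5. Determining the reward scale

It remains to choose $\Gamma$ within a constant factor of the optimum.

**Theorem 2** (*Main theorem*). *For every $\varepsilon\in(0,1)$ there is a randomized algorithm for Definition 1 that always makes at most $2^{\mathrm{poly}(1/\varepsilon)}n$ queries, always returns a feasible set $S$, and satisfies*

$$\mathbb E[F(S)]\ge(1-1/e-\varepsilon)F(OPT).$$

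*Its running time, including independence tests, is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input size.*

**Proof.** Discard the users that are infeasible on their own. Start with $A=\emptyset$ and visit each remaining user once. Put $\mu(u)=F(u\mid A)$ and skip $u$ if this is zero. Otherwise let $w(u)$ be $\mu(u)$ rounded down to a power of 2. Insert $u$ if

$$\mu(u)\ge c(u)F(A)/B\quad\text{and}\quad u\notin\mathrm{sp}\{z\in A:w(z)\ge w(u)\}.$$

Let $G$ be the final value of $F(A)$. We claim that $G/16\le F(OPT)\le4G$.

The users of $OPT$ that fail the first test have total $\mu$ at most $G$. By Lemma 1(b), those that fail the second have total $\mu$ at most $2w(A)\le2G$. Submodularity gives $F(OPT)\le4G$. If $G=0$, return $\emptyset$.

For the lower bound, we may assume that every single user has reward less than $G/4$. Consider the users inserted when $F(A)$ was already at least $G/2$. Their total $\mu$ is at least $G/4$, so their total weight is at least $G/8$. Each has $c(u)\le2B\mu(u)/G$. By Lemma 1(a) with ratio 2, they contain an independent set of total $\mu$ at least $G/16$. A minimal such set has total $\mu$ below $G/16+G/4<G/2$, so it costs at most $B$. Its reward is at least $G/16$ by submodularity. This proves the claim.

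Run Algorithm 2 with $\Gamma=4G$ and $1/\delta=\lceil1280/\varepsilon\rceil$, and return the best feasible listed set. Since $F(OPT)\le\Gamma\le64F(OPT)$, Theorem 1 with $O=OPT$ gives the ratio.

Apart from queries, each node performs $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(n)$ rank computations, linear programs over matroid polytopes, and roundings. This gives the time bound. □

## 6. Benefiting from a budget-free routine

Theorem 1 compares the list with every independent set, whatever its cost. This has two further uses.

**Corollary 1** (*All budgets at once*). *With $2^{\mathrm{poly}(1/\varepsilon)}n\log(2n)$ queries one can compute a list of independent sets, with their rewards, that has the following property. For every budget $B$, the best listed set of cost at most $B$ has expected reward at least $1-1/e-\varepsilon$ times the optimum for $B$.*

**Proof.** For each power of two $\Gamma$, run Algorithm 2 on the users with $\delta\Gamma/n\le F(u)\le\Gamma$, if there are any. Each user takes part in $O(\log(n/\delta))$ runs. List $\emptyset$ and all the outputs.

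For an optimum $O$ of positive reward, take $\Gamma$ with $\Gamma/2<F(O)\le\Gamma$. The users of $O$ omitted from that run contribute at most $\delta\Gamma$. Theorem 1 gives the ratio $1-1/e-42\delta$, and we take $1/\delta=\lceil42/\varepsilon\rceil$. □

**Corollary 2** (*Meeting a reward target*). *Suppose some independent set has reward at least $\Gamma>0$, and let $O$ be a cheapest one. With $2^{\mathrm{poly}(1/\varepsilon)}n$ queries one can find, with probability at least $0.95$, an independent set $S$ with $c(S)\le c(O)$ and $F(S)\ge(1-1/e-\varepsilon)\Gamma$.*

**Proof.** Take $1/\delta=\lceil40/\varepsilon\rceil$. The maximum in Theorem 1 lies in $[0,1]$ and has mean at least $1-1/e-\varepsilon/2$. So it reaches $1-1/e-\varepsilon$ with probability at least $\varepsilon/2$. Repeat $\lceil6/\varepsilon\rceil$ times and return the cheapest listed set with the required reward. □

Finally, we return to the setting of [1], where only part of the network has been crawled.

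**Corollary 3** (*Incomplete data*). *Let $X$ be a random crawl that contains each user of $OPT$ with probability at least $\lambda$, with arbitrary dependence between users. Applied to $X$, the algorithm of Theorem 2 makes at most $2^{\mathrm{poly}(1/\varepsilon)}|X|$ queries and achieves $\mathbb E[F(S)]\ge\lambda(1-1/e-\varepsilon)F(OPT)$.*

**Proof.** Order $OPT$ as $o_1,o_2,\dots$. The set $OPT\cap X$ is feasible, and its reward is at least $\sum_{o_i\in X}F(o_i\mid\{o_1,\dots,o_{i-1}\})$. This sum has mean at least $\lambda F(OPT)$. □

For comparison, two independent uniform samples of size $xn$ give $\lambda=2x-x^2$. The function $(1-1/e)(2x-x^2)-(1-e^{-x})$ is concave on $[0,1]$ and vanishes at both ends, so it is non-negative. Two samples therefore recover, up to $\varepsilon$, the explicit bound $1-e^{-x}$ that [1] obtains from $B$ samples, and they do so under quotas and costs.

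## 7. Summary and discussion

For each fixed $\varepsilon$, a constant number of reward queries per user suffices for the ratio $1-1/e-\varepsilon$ under a matroid and one strict budget. This gives a randomized method for the unequal costs asked about in [1], and reduces the $n^{\mathrm{poly}(1/\varepsilon)}$ queries of [11] to a linear number when there is one budget. By [3,4], the constant $1-1/e$ and the order in $n$ are best possible.

The result has limits. The factor $2^{\mathrm{poly}(1/\varepsilon)}$ is far too large for practical use, and we report no experiments. For a cardinality constraint or a matroid alone, [2] and [9] depend much better on $\varepsilon$. Our linear bound concerns reward queries, and we prove only a polynomial bound in $n$ for independence tests. Whether $n\,\mathrm{poly}(1/\varepsilon)$ queries suffice under both constraints is left open.

## Appendix A. Notations

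| Sign | Description |
|---|---|
| $F,\ f,\ \varphi$ | Reward, scaled and truncated reward, marginal reward in one round |
| $c,\ B,\ \kappa$ | Cost, budget, cost measure for light sets |
| $H,\ L$ | Heavy and light users of the comparison set |
| $g,\ s,\ w$ | Gain, score, weight |
| $U,\ \mathcal A,\ \mathcal L$ | Pool, menu of light sets, output list |
| $h,\ \ell,\ T$ | Bound on heavy users, number of colours, number of rounds |
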